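# How Many Node Features Reveal the Graphon? A Staircase of Thresholds for the Controllable Heterophily Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma, Mateos and Ruiz generate $d$ features on an $n$-node graphon sample by filtering white noise with the rescaled Laplacian. They prove that the limiting heterophily score depends on the graphon only through its degree function. We determine how far this conclusion extends from the score to the whole law of the features. For nonconstant degree functions it can fail as soon as $d\to\infty$. For constant degree functions and nonvanishing filters it holds, in total variation, whenever $d=o(\sqrt n)$, and this is sharp. Beyond $\sqrt n$, information about the graphon arrives in jumps at $d\asymp n^{1/2},n^{2/3},n^{3/4},\dots$. We compute the limiting total variation distance between consecutive jumps for any two Lipschitz or step graphons of equal constant degree, and we show that every jump occurs. In particular, for a nondegenerate monotone filter, the threshold for telling an assortative block model from its disassortative counterpart is $n^{2/3}$.

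## 1. Introduction

The generator of [1] samples a graph from a graphon $W$ and equips it with stationary features [2] produced by a polynomial filter $f$. Its main guarantee is that the feature heterophily converges to $\int\delta f(\delta)^2$, where $\delta$ is the degree function of $W$, whenever $d$ and $n$ are polynomially related. This reflects the closeness of Laplacian eigenvalues to degrees [3]. We ask whether the guarantee can be strengthened: do graphons with the same degree function generate the same *features*? The question matters for topology inference, one of the applications named in [1]. There the features are the only data, so no algorithm can recover structure that leaves their law unchanged.

We make two contributions. First, we prove lower bounds on $d$ that hold against all tests. For graphons of equal constant degree, $o(n^{k/(k+1)})$ features distinguish no better than an explicit random vector of densities of trees with at most $k$ edges and loops. Second, we give matching estimators and examples. Together they show that the critical exponents in $(0,1)$ are exactly $1/2,2/3,3/4,\dots$. For instance, $o(n^{2/3})$ features cannot distinguish two disjoint cliques from a complete bipartite graph.

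The closest work concerns blind community detection [4, 5]. It gives sufficient sample sizes for spectral methods, which are small when the signal covariance is nearly of low rank. Here the covariance is well conditioned and, after rescaling, within bounded Frobenius distance of the identity. At that separation, general covariance tests need $d$ of order $n$ [6], and all our thresholds lie below this order. Tree densities govern color refinement on graphons [7] and miss degree-preserving changes [8]. Our trees see more because their loops record degree fluctuations. A different infinite sequence of transitions is known for Wishart matrices with a fixed covariance [9]. We know of no earlier sharp threshold for the present problem. Our main tool is a cumulant expansion in the tradition of Barbour [10]. We derive it by iterating a covariance identity, an idea of Nourdin and Peccati [11] that Duerinckx [12] developed for independent variables.

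## 2. Preliminaries

### 2.1 Graphs and graph signals

Let $G_n$ be a simple graph on $n$ nodes, with adjacency matrix $\mathbf A_n$ and degree matrix $\mathbf D_n$. The rescaled Laplacian $\mathcal L_n=(\mathbf D_n-\mathbf A_n)/n$ has spectrum in $[0,1]$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. The constants $C,c>0$ never depend on $n$ or $d$.

**Definition 1 (Stationary features [1, 2]).** Let $X_0\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, independent of $G_n$. For a fixed real polynomial $f$, the feature matrix is $X=f(\mathcal L_n)X_0$.

Given $G_n$, the columns of $\sqrt d\,X$ are i.i.d. $\mathcal N(0,f(\mathcal L_n)^2)$.

### 2.2 Graphons

A graphon is a symmetric measurable map $W:[0,1]^2\to[0,1]$. To sample $G_n$, draw i.i.d. uniform points $u_1,\dots,u_n$ and join each pair $i<j$ independently with probability $W(u_i,u_j)$. A *step graphon* is constant on the cells defined by a finite partition of $[0,1]$ into intervals, and it describes a stochastic block model (SBM).

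We identify kernels with their integral operators. The degree function is $\delta(x)=\int W(x,y)\,dy$, and the graphon Laplacian is $\mathcal L_Wv=\delta v-Wv$. Its spectrum lies in $[0,1]$, because $\langle v,\mathcal L_Wv\rangle=\frac12\iint W(x,y)(v(x)-v(y))^2$.

### 2.3 Feature heterophily

The heterophily score is $h_{G_n}=n^{-1}\operatorname{Tr}(\mathcal L_nXX^\top)$.

**Theorem 1 ([1]).** *If $W$ is Lipschitz and $d^{1/\alpha}\le n\le d^\alpha$ for a fixed $\alpha>1$, then $h_{G_n}\to\int_0^1\delta f(\delta)^2$ almost surely.*

Let $P_W=P_W^{n,d}$ be the law of $X$ alone, with the graph unobserved. The smallest sum of error probabilities of a test between $W$ and $W'$ is $1-\mathrm{TV}(P_W,P_{W'})$, where TV is total variation distance.

### 2.4 Looped trees

**Definition 2 (Marked kernel).** A marked kernel $\mathcal M=(\mathcal X,\nu,a,B)$ consists of a probability space, a function $a$ with finite moments, and a bounded symmetric kernel $B$. It is *bounded* if $a$ is bounded. The density of a multigraph $H$ with $\ell_v$ loops at vertex $v$ is
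$$
t(H,\mathcal M)=\mathbb E\prod_v a(w_v)^{\ell_v}\prod_{\text{non-loop edges }vv'}B(w_v,w_{v'}),
$$
where the $w_v$ are i.i.d. with law $\nu$. A *looped tree* is a tree, possibly a single vertex, with any number of loops added. Its *order* $|H|$ is its number of edges, loops included.

## 3. Theoretical Results

**Nonconstant degree functions.** Here Theorem 1 does not extend to the feature law, however slowly $d$ grows.

**Proposition 3.1.** *Let $W$ be Lipschitz with values in $(0,1)$, and suppose that neither $\delta$ nor $f$ is constant. There is a Lipschitz graphon $W'$ with the same degree function such that $\mathrm{TV}(P_W,P_{W'})\to1$ whenever $n,d\to\infty$.*

*Proof.* See Section 5.5. ∎

**Constant degree functions.** In this case Theorem 1 gives every graphon the Erdős–Rényi limit $pf(p)^2$. We use two assumptions.

**Assumption 3.1 (Regular graphon).** The graphon is Lipschitz or a step graphon, and $\delta\equiv p\in(0,1)$.

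**Assumption 3.2 (Nonvanishing filter).** The polynomial $f$ has no zero in $[0,1]$.

Set $g=f^2/f(p)^2$, $\gamma=g'(p)$ and $c_0=\min_{[0,1]}g\in(0,1]$. Define
$$
U=W-p,\qquad B=g(\mathcal L_W)-I,\qquad \sigma(x)^2=\int W(x,y)(1-W(x,y))\,dy .
$$
The operator $B$ is a polynomial in $W$ without constant term, so it has a bounded kernel. Also $I+B\succeq c_0I$. For a Brownian bridge $\beta$, define the Stieltjes integral
$$
Z(x)=-\int_0^1\beta(y)\,U(x,dy).
$$
This is an almost surely bounded, centered Gaussian process with covariance $\int U(x,y)U(x',y)\,dy$. It describes the degree fluctuations caused by sampling the $u_i$, while $\sigma$ describes those caused by sampling the edges.

For a bounded function $z$, let $\mathcal M_z$ be the marked kernel on pairs $(x,\xi)$, where $x$ is uniform and $\xi$ is an independent standard normal, with kernel $B(x,x')$ and mark
$$
a(x,\xi)=\gamma\,\big(z(x)+\sigma(x)\xi\big).
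$$
Let $\mathbf t_k(W)$ be the vector of densities $t(H,\mathcal M_Z)$ over looped trees with $1\le|H|\le k$. It is random through $Z$. Put
$$
\Delta_k(W,W')=\mathrm{TV}\big(\text{law of }\mathbf t_k(W),\ \text{law of }\mathbf t_k(W')\big).
$$
These numbers are nondecreasing in $k$ and do not depend on $n$ or $d$.

**Theorem 2 (Staircase of thresholds).** *Let $W,W'$ satisfy Assumption 3.1 with the same $p$, let $f$ satisfy Assumption 3.2, and fix $k\ge1$.*

*(a) If $d=o(n^{k/(k+1)})$, then $\limsup_n\mathrm{TV}(P_W,P_{W'})\le\Delta_k(W,W')$.*

*(b) If $d/n^{(k-1)/k}\to\infty$, then $\liminf_n\mathrm{TV}(P_W,P_{W'})\ge\Delta_k(W,W')$.*

*In particular, $\mathrm{TV}(P_W,P_{W'})\to\Delta_k(W,W')$ whenever $n^{(k-1)/k}\ll d\ll n^{k/(k+1)}$.*

*Proof of Theorem 2.* From now on we multiply $X$ by $\sqrt d/f(p)$, which preserves total variation. Let $F(\Sigma)$ be the density of $d$ independent $\mathcal N(0,\Sigma)$ columns, and let $\Omega=\{\Sigma:\Sigma\succeq(c_0/8)I\}$. For a random symmetric matrix $Y$, put
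$$
\mathsf Q(Y)=\mathbb E\big[F(Y)\mathbf 1_{Y\in\Omega}\big].
$$
Then $P_W$ has density $\mathsf Q(g(\mathcal L_n))$.

For a marked kernel and i.i.d. points $w_1,\dots,w_n\sim\nu$, define $Y=Y_n(\mathcal M)$ by
$$
Y_{ii}=1+\frac{a(w_i)}{\sqrt n},\qquad Y_{ij}=\frac{B(w_i,w_j)}{n}\quad(i\ne j).
$$
Gauss–Hermite quadrature provides a finitely supported variable $\xi^*$ whose first $2k+3$ moments are those of a standard normal. Let $\mathcal M_z^*$ be $\mathcal M_z$ with $\xi^*$ in place of $\xi$. This changes no density of order at most $k$. The Appendix proves the following three lemmas.

**Lemma 3.1 (Reduction).** *If $d\le n^{k/(k+1)}$, then*
$$
\big\|\mathsf Q(g(\mathcal L_n))-\mathbb E_Z\,\mathsf Q(Y_n(\mathcal M_Z^*))\big\|_1\to0,
$$
*where the points defining $Y_n$ are independent of $Z$.*

**Lemma 3.2 (Comparison).** *Let $\mathcal M_0,\mathcal M_1$ be bounded marked kernels with $I+B_j\succeq c_0I$. Suppose that they give the same density to every looped tree of order at most $k$. If $d=o(n^{k/(k+1)})$, then $\|\mathsf Q(Y_n(\mathcal M_0))-\mathsf Q(Y_n(\mathcal M_1))\|_1\to0$.*

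**Lemma 3.3 (Estimation).** *Let $d/n^{(k-1)/k}\to\infty$, and let $H$ be a looped tree of order at most $k$. There is a statistic $\hat t(H)$ with the following property. For every bounded marked kernel with $I+B\succeq c_0I$, the mass of $\mathsf Q(Y_n(\mathcal M))$ tends to one, and under it $\hat t(H)\to t(H,\mathcal M)$ in probability.*

For (a), take a maximal coupling of $\mathbf t_k(W)$ and $\mathbf t_k(W')$, and draw the two Brownian bridges from their conditional laws. With probability $1-\Delta_k$, the two resulting marked kernels satisfy the hypothesis of Lemma 3.2. Convexity of the norm, dominated convergence and Lemma 3.1 give (a).

For (b), discard columns so that $d\le n^{k/(k+1)}$. By Lemmas 3.1 and 3.3, the vector of statistics $\hat t(H)$ converges in law to $\mathbf t_k(W)$ under $P_W$, and to $\mathbf t_k(W')$ under $P_{W'}$. Total variation cannot increase under a statistic, and it is lower semicontinuous under weak convergence. ∎

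Thus, if $k$ is the first index with $\Delta_k>0$, the graphons first become distinguishable at $d\asymp n^{1-1/k}$. If there is no such index, they are indistinguishable for $d\le n^{1-\epsilon}$, for every $\epsilon>0$. The theorem does not describe the windows $d\asymp n^{1-1/k}$, and it gives no indistinguishability statement when $d=n^{1-o(1)}$.

The densities of low order are explicit. Let $\theta_j$ be the nonzero eigenvalues of $U$, with orthonormal eigenfunctions $\phi_j$. Then $Z=\sum_j\theta_j\zeta_j\phi_j$ in $L^2$, with i.i.d. standard normal $\zeta_j$. We have $\int Z=0$ and $B\mathbf 1=b_0\mathbf 1$, where $b_0=g(0)-1$. Hence a loop, an edge, an edge with one loop, and a two-edge path have densities $0$, $b_0$, $0$ and $b_0^2$. The only other looped tree of order at most two is a vertex with two loops. Its density is
$$
\gamma^2\int(\sigma^2+Z^2)=\gamma^2\Big(p(1-p)+\sum_j\theta_j^2(\zeta_j^2-1)\Big).\tag{1}
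$$
At order three, an edge with a loop at each end has density
$$
\gamma^2\langle Z,BZ\rangle=\gamma^2\sum_j\theta_j^2\zeta_j^2\,\big(g(p-\theta_j)-1\big).\tag{2}
$$
If $f'(p)=0$, all marks vanish and a tree with $e$ edges and no loops has density $b_0^e$, so every $\Delta_k$ is zero.

We close with three examples, all with $f'(p)\ne0$. We say that a pair has *threshold* $n^\alpha$ if its TV distance tends to $0$ for $d\ll n^\alpha$ and to $1$ for $d\gg n^\alpha$.

**Example 3.1 (ER graphon).** We always have $\Delta_1=0$. So all graphons satisfying Assumption 3.1 with the same $p$ generate asymptotically the same features when $d=o(\sqrt n)$. The variable (1) is constant for $W\equiv p$ and has no atoms otherwise, which gives $\Delta_2=1$. Thus *every nonconstant graphon in this class has threshold $n^{1/2}$ against the Erdős–Rényi graphon.*

**Example 3.2 (Assortative and disassortative graphons).** Let $W_\pm=p\pm U$ satisfy Assumption 3.1, with $U$ nonzero and positive semidefinite, and let $f$ be strictly monotone on $[0,1]$. The law of (1) is the same for both graphons, so $\Delta_2=0$. The values of (2) almost surely have opposite signs, so $\Delta_3=1$. Thus *the threshold is $n^{2/3}$.* This covers the balanced two-block SBM with probabilities $p\pm\theta$ within blocks and $p\mp\theta$ across them. For $p=\theta=1/2$, the graphs are two disjoint cliques and a complete bipartite graph.

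**Example 3.3 (Every exponent occurs).** Fix $k\ge3$. We use the standard device of moment matching; see [13] for a related construction with observed graphs. Let $\mathrm{Leg}_k$ be the Legendre polynomial. Let $\phi$ and $\tilde\phi$ be the quantile functions of the densities $\frac12$ and $\frac12+\frac14\mathrm{Leg}_k$ on $[-1,1]$. Both are Lipschitz, since the densities are at least $\frac14$. Their moments agree below order $k$ and differ at order $k$. Put
$$
W=\tfrac12+\tfrac14\phi\otimes\phi,\qquad W'=\tfrac12+\tfrac14\tilde\phi\otimes\tilde\phi .
$$
With $\omega^2=1/48$ and a standard normal $\zeta$, we have $Z=\omega\zeta\phi$, $\sigma^2=\frac14-\omega^2\phi^2$ and $B=b_0+b_1\phi\otimes\phi$. The same formulas, with the same constants, hold for $W'$. In terms of Hermite polynomials,
$$
\mathbb E\big[e^{ya/\gamma}\mid x,\zeta\big]=e^{y^2/8}\sum_{j\ge0}\mathrm{He}_j(\zeta)\frac{(\omega y\phi(x))^j}{j!}.
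$$
So $\mathbb E[a^\ell\mid x,\zeta]$ is a polynomial of degree at most $\ell$ in $\phi(x)$. A density of order less than $k$ therefore involves only moments of $\phi$ of order less than $k$, and $\Delta_{k-1}=0$.

Under $W$, the density of a vertex with $k$ loops is even in $\zeta$, because the odd moments of $\phi$ vanish. It is therefore a fixed function of (1). Under $W'$, it differs from that function by a nonzero multiple of $\mathrm{He}_k(\zeta)$. Hence $\Delta_k=1$, and *this Lipschitz pair has threshold $n^{1-1/k}$.*

## 4. Numerical Results

We evaluate the formulas for $p=\frac12$ and $f(\lambda)=\frac32-\lambda$. The entries below are exact limits in law; no simulations were run. The matrices $S^1,S^2,S^3$ are sample covariances from three disjoint groups of rescaled features, and $\zeta$ is standard normal.

| Statistic | Range of $d$ | Erdős–Rényi | Two cliques | Complete bipartite |
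|---|---|---|---|---|
| $h_{G_n}$ | as in Theorem 1 | $1/2$ | $1/2$ | $1/2$ |
| $\sum_i(S^1_{ii}-1)(S^2_{ii}-1)$ | $d\gg n^{1/2}$ | $1$ | $\zeta^2$ | $\zeta^2$ |
| $\sum_{i\ne j}(S^1_{ii}-1)S^2_{ij}(S^3_{jj}-1)$ | $d\gg n^{2/3}$ | $0$ | $\frac54\zeta^2$ | $-\frac34\zeta^2$ |

The sign of the last statistic separates the last two models. By Theorem 2, no function of the features does asymptotically better than guessing between them when $d=o(n^{2/3})$.

## References

[1] H. Wang, R. Ma, G. Mateos, and L. Ruiz, "A generative model for controllable feature heterophily in graphs," arXiv:2509.23230, 2025.

[2] A. G. Marques, S. Segarra, G. Leus, and A. Ribeiro, "Stationary graph processes and spectral estimation," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] R. Vizuete, F. Garin, and P. Frasca, "The Laplacian spectrum of large graphs sampled from graphons," arXiv:2004.09177, 2020.

[4] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," arXiv:1809.01485, 2018.

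[5] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," arXiv:1905.09107, 2019.

[6] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

[7] J. Grebík and I. Rocha, "Fractional isomorphism of graphons," *Combinatorica*, vol. 42, 2022.

[8] S. Dan, "Two-sample testing for random graphs without vertex correspondence," arXiv:2610.07503, 2026.

[9] D. Chételat and M. T. Wells, "The middle-scale asymptotics of Wishart matrices," *Ann. Statist.*, vol. 47, 2019.

[10] A. D. Barbour, "Asymptotic expansions based on smooth functions in the central limit theorem," *Probab. Theory Relat. Fields*, vol. 72, 1986.

[11] I. Nourdin and G. Peccati, "Cumulants on the Wiener space," *J. Funct. Anal.*, vol. 258, 2010.

[12] M. Duerinckx, "On the size of chaos via Glauber calculus in the classical mean-field dynamics," arXiv:1912.01366, 2019.

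[13] S. H. Dharmawan and P. Chin, "Bounded-order non-identifiability in latent structure block models: The fiber in closed form," arXiv:2611.23547, 2026.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[15] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[16] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's and the sample DF. I," *Z. Wahrsch. Verw. Gebiete*, vol. 32, 1975.

[17] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra Appl.*, vol. 58, 1984.

## 5. Appendix

### 5.1 Auxiliary lemmas

The map $F$ is smooth from positive definite matrices to $L^1$. Its derivative $D^mF(\Sigma)$ acts on $m$-fold tensors of symmetric matrices. Put $F_m(\Sigma)=D^mF(\Sigma)$ for $\Sigma\in\Omega$, and $F_m(\Sigma)=0$ otherwise.

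**Lemma 5.1.** *For every $\Sigma$ and $T$, we have $\|F_m(\Sigma)[T]\|_1\le C_md^{m/2}\|T\|$.*

*Proof.* The change of variables by $\Sigma^{-1/2}$ reduces the claim to $\Sigma=I$ and multiplies $\|T\|$ by at most $(8/c_0)^m$. For small symmetric $R,R'$, a Gaussian integral gives
$$
\int\frac{F(I+R)F(I+R')}{F(I)}=\det(I-RR')^{-d/2}=\exp\Big(\frac d2\sum_{j\ge1}\frac{\operatorname{Tr}((RR')^j)}{j}\Big).
$$
The part of degree $m$ in each of $R,R'$ is a combination of boundedly many products of traces, with coefficients $O(d^m)$. Each product equals $\langle R^{\otimes m},\pi R'^{\otimes m}\rangle$ for a permutation $\pi$ of the $2m$ indices, and $\pi$ is an isometry.

Tensor powers span the symmetric tensors, and $D^mF(I)[T]$ depends only on the symmetrization of $T$. Hence $\int(D^mF(I)[T])^2/F(I)\le C_md^m\|T\|^2$. Now apply Cauchy–Schwarz. ∎

Next, let $Y=Y(w_1,\dots,w_N)$ be a bounded symmetric matrix depending on independent variables. Let $\nabla_i$ denote the increment when $w_i$ is replaced by an independent copy $w_i'$. Call $Y$ *$\lambda$-stable* if
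$$
\Big\|\sum_iy_i\nabla_iY\Big\|\le\lambda\|y\|\qquad\text{for all }w,w'\text{ and }y\in\mathbb R^N.
$$
For $\psi=\psi(w)\in L^2$, define symmetric tensors $K_m(\psi)$ by the Taylor expansion at $\Theta=0$,
$$
\frac{\mathbb E[\psi e^{\langle\Theta,Y\rangle}]}{\mathbb E[e^{\langle\Theta,Y\rangle}]}=\sum_{m\ge0}\langle K_m(\psi),\Theta^{\otimes m}\rangle .
$$

**Lemma 5.2 (Cumulant expansion).** *Let $Y$ be $\lambda$-stable, with $\rho=\lambda\sqrt d\le1$, and fix $M\ge1$.*

*(i) We have $\|K_m(\psi)\|\le C_m\lambda^m\|\psi\|_2$ and*
$$
\Big\|\mathbb E[\psi F_0(Y)]-\sum_{m<M}\mathbb EF_m(Y)[K_m(\psi)]\Big\|_1\le C_M\sqrt N\|\psi\|_2\big(\rho^M+\mathbb P(Y\notin\Omega)^{1/2}\big).
$$

*(ii) Let $w_i$ have law $(1-s)\nu_{i,0}+s\nu_{i,1}$, where the two measures live on disjoint sets. Write $\mathsf Q_s$ for $\mathsf Q(Y)$ and $\kappa_m(s)$ for the $m$th cumulant tensor of $Y$. Then*
$$
\|\mathsf Q_1-\mathsf Q_0\|_1\le C_M\sup_{0<s<1}\Big(\sum_{1\le m<M}d^{m/2}\|\kappa_m'(s)\|+N\rho^M+N\,\mathbb P_s(Y\notin\Omega)^{1/2}\Big).
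$$

*Proof.* (i) Let $\mathbb E_i$ integrate out $w_i$. By the Efron–Stein inequality, the operator $\mathcal O=\sum_i(I-\mathbb E_i)$ is at least $I$ on centered functions. Given a random $m$-fold tensor $G(w)$ with $m<M$, put $\tilde G=\mathcal O^{-1}(G-\mathbb EG)$. The identity $\frac12\sum_i\mathbb E[\nabla_i\varphi\,\nabla_i\chi]=\mathbb E[\varphi\,\mathcal O\chi]$ gives
$$
\sum_i\mathbb E\|\nabla_i\tilde G\|^2\le2\|G\|_2^2
$$
and
$$
\mathbb EF_m(Y)[G]=\mathbb EF_m(Y)[\mathbb EG]+\frac12\sum_i\mathbb E\big(\nabla_iF_m(Y)\big)[\nabla_i\tilde G].
$$

Expand $\nabla_iF_m(Y)$ at $Y$ through order $M-m-1$. If $Y$ and $Y+\nabla_iY$ both lie in the convex set $\Omega$, Lemma 5.1 bounds the remainder by $Cd^{m/2}\rho^{M-m}\|\nabla_i\tilde G\|$. Otherwise, bounding each term separately gives $Cd^{m/2}\|\nabla_i\tilde G\|$. By Cauchy–Schwarz,
$$
\mathbb EF_m(Y)[G]=\mathbb EF_m(Y)[\mathbb EG]+\sum_{q=1}^{M-m-1}\mathbb EF_{m+q}(Y)[G_q]+\mathrm{err},\tag{3}
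$$
where
$$
G_q=\frac1{2\,q!}\,\mathbb E\Big[\sum_i\nabla_i\tilde G\otimes(\nabla_iY)^{\otimes q}\,\Big|\,w\Big],
$$
$$
\|\mathrm{err}\|_1\le C\sqrt N\,d^{m/2}\|G\|_2\big(\rho^{M-m}+\mathbb P(Y\notin\Omega)^{1/2}\big).
$$

The Gram matrix of the $\nabla_iY$ has operator norm at most $\lambda^2$. Its entrywise $q$th power is a principal submatrix of its $q$th tensor power, so it has operator norm at most $\lambda^{2q}$. Therefore
$$
\Big\|\sum_iT_i\otimes(\nabla_iY)^{\otimes q}\Big\|^2\le\lambda^{2q}\sum_i\|T_i\|^2
$$
for all tensors $T_i$, and so $\|G_q\|_2\le\lambda^q\|G\|_2$.

Start from $G=\psi$ and apply (3) to each random tensor produced. The order rises each time, so the number of applications depends only on $M$. Every $m$-fold tensor produced has $L^2$ norm at most $\lambda^m\|\psi\|_2$. This proves both bounds in (i) with some deterministic symmetric tensors $\tilde K_m$ in place of $K_m$.

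These tensors do not depend on $F$. Run the same recursion on the polynomial $\langle\Theta,Y\rangle^j$, with $j<M$ and no cutoff. All remainders vanish, which gives
$$
\frac{\mathbb E[\psi\langle\Theta,Y\rangle^j]}{j!}=\sum_{m\le j}\langle\tilde K_m,\Theta^{\otimes m}\rangle\frac{\mathbb E\langle\Theta,Y\rangle^{j-m}}{(j-m)!}.
$$
These are the equations that define $K_m$, so $\tilde K_m=K_m$.

(ii) Let $\chi_i$ indicate that $w_i$ was drawn from $\nu_{i,1}$, and put $\psi_s=\sum_i(\chi_i-s)/(s(1-s))$. Then $\frac{d}{ds}\mathbb E_s[\,\cdot\,]=\mathbb E_s[\psi_s\,\cdot\,]$. Hence $K_0(\psi_s)=0$ and $K_m(\psi_s)=\kappa_m'(s)/m!$. Integrate (i) over $s$, using Lemma 5.1 and $\int_0^1\|\psi_s\|_2\,ds=\pi\sqrt N$. ∎

In both applications of (ii), we will have $\lambda=O(n^{-1/2})$, $N\le n^2$, $d\le n^{k/(k+1)}$ and $\mathbb P_s(Y\notin\Omega)\le e^{-cn}$. The last two terms then tend to zero for a large fixed $M$.

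**Lemma 5.3.** *Suppose that $|a|,|B|\le b$ and $B\succeq-\alpha I$, with $\alpha\ge0$. Then $Y_n(\mathcal M)$ is $5b/\sqrt n$-stable. For each $\eta>0$ and $n\ge n_0$, it satisfies $Y_n\succeq(1-\alpha-2\eta)I$ with probability at least $1-e^{-cn}$. Here $c$ and $n_0$ depend only on $b,\alpha,\eta$.*

*Proof.* Changing $w_i$ affects only row and column $i$. Hence
$$
\Big\|\sum_iy_i\nabla_iY_n\Big\|^2\le\frac{4b^2}{n}\|y\|^2+\frac{4b^2}{n^2}\sum_{i\ne j}(|y_i|+|y_j|)^2\le\frac{20b^2}{n}\|y\|^2.
$$

Let $Y^\circ$ be the off-diagonal part of $Y_n$, and put
$$
q(x)=\Big(\frac{x}{\alpha+\eta}\Big)^4\Big(\frac{b-x}{b+\alpha+\eta}\Big)^{2r}.
$$
Then $q\ge0$ everywhere, and $q\ge1$ on $(-\infty,-\alpha-\eta]$. The spectrum of $B$ lies in $[-\alpha,b]$ and $\operatorname{Tr}B^4\le b^4$. So $\operatorname{Tr}q(B)\le\frac14$ for a large $r=r(b,\alpha,\eta)$.

Expanding traces over closed walks shows that $\mathbb E\operatorname{Tr}q(Y^\circ)=\operatorname{Tr}q(B)+O(1/n)$. It also shows that changing one $w_i$ changes $\operatorname{Tr}q(Y^\circ)$ by $O(1/n)$. By McDiarmid's inequality, $\operatorname{Tr}q(Y^\circ)<1$ with probability at least $1-e^{-cn}$, and then $Y^\circ\succeq-(\alpha+\eta)I$. Finally, the diagonal entries of $Y_n$ are at least $1-b/\sqrt n$. ∎

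### 5.2 Proof of Lemma 3.1

Write $Y\approx Y'$ if $\|\mathsf Q(Y)-\mathsf Q(Y')\|_1\to0$. The abbreviation w.h.p. means with probability tending to one. Call a matrix *negligible* if w.h.p. its norm is at most $n^{-1/2}(\log n)^C$. By Lemma 5.1 with $m=1$, we have $Y\approx Y'$ whenever $Y-Y'$ is negligible and w.h.p. $Y\succeq(c_0/4)I$.

We use the following case of the matrix Bernstein inequality [14]. Let $\Xi_{ij}$, for $i<j$, be independent centered symmetric matrices supported on $\{i,j\}^2$, with entries at most $1/n$ in absolute value. Then $\|\Xi_{ij}\|_{\rm op}\le2/n$ and $\sum\mathbb E\Xi_{ij}^2\preceq(4/n)I$, so
$$
\mathbb P\Big(\Big\|\sum_{i<j}\Xi_{ij}\Big\|_{\rm op}\ge x\Big)\le2n\exp\Big(-\frac{nx^2}{8+4x/3}\Big).\tag{4}
$$

**Step 1: linearization.** Put
$$
\bar A_{ij}=\frac{W(u_i,u_j)}n,\qquad \eta_{ij}=(\mathbf A_n)_{ij}-W(u_i,u_j),\qquad Z_n(x)=\frac1{\sqrt n}\sum_jU(x,u_j).
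$$
Then $\mathcal L_n=pI-\bar A+\mathcal E$, where
$$
\mathcal E=\frac{\operatorname{diag}(Z_n(u_i))}{\sqrt n}+R,\qquad R=\frac1n\sum_{i<j}\eta_{ij}(e_i-e_j)(e_i-e_j)^\top .
$$
By Hoeffding's inequality and (4), w.h.p. $\|\mathcal E\|_{\rm op}\le2n^{-1/2}\log n$, and hence $\|\mathcal E\|\le2\log n$. Also $\|\bar A\|\le1$. So every word in $\bar A,\mathcal E$ of fixed length at least two that contains $\mathcal E$ is negligible. Expanding $g$ at $p$ shows that $g(\mathcal L_n)-g(pI-\bar A)-\gamma\mathcal E$ is negligible.

For $i\ne j$ and $m\ge1$, the number $n(\bar A^m)_{ij}$ differs from the kernel of the operator $W^m$ at $(u_i,u_j)$ by an error of mean square $O(1/n)$. Indeed, given $u_i,u_j$, its bias is $O(1/n)$, and each other $u_l$ changes it by $O(1/n)$. The diagonal entries of $\bar A^m$ are at most $1/n$. Thus $g(\mathcal L_n)-\Sigma(u)-\gamma R$ is negligible, where
$$
\Sigma(u)_{ii}=1+\frac{\gamma Z_n(u_i)}{\sqrt n},\qquad\Sigma(u)_{ij}=\frac{B(u_i,u_j)}n\quad(i\ne j).
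$$
Since $g(\mathcal L_n)\succeq c_0I$, we get $g(\mathcal L_n)\approx\Sigma(u)+\gamma R$, and w.h.p. $\Sigma(u)\succeq(c_0/2)I$. Call such $u$ *good*.

**Step 2: removing the edges.** Fix a good $u$. For each ordered pair $i\ne j$, take an independent variable $\eta'_{ij}$ with the law of $\eta_{ij}$. Apply Lemma 5.2(ii) to $Y=\Sigma(u)+\gamma\sum_{i<j}\Xi_{ij}$, where
$$
\Xi_{ij}=\begin{cases}n^{-1}\eta_{ij}(e_i-e_j)(e_i-e_j)^\top&\text{with probability }1-s,\\ n^{-1}(\eta'_{ij}e_ie_i^\top+\eta'_{ji}e_je_j^\top)&\text{with probability }s.\end{cases}
$$
Each coordinate records $\Xi_{ij}$ and which case occurred. An off-diagonal entry of $Y$ involves one summand, and a diagonal entry involves $n-1$. Cauchy–Schwarz therefore shows that $Y$ is $O(n^{-1/2})$-stable. By (4), $\mathbb P_s(Y\notin\Omega)\le e^{-cn}$ for large $n$.

The mean of $Y$ does not depend on $s$. For $m\ge2$, cumulants add over the summands, and the entries of $\kappa_m(s)$ fall into three cases.

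- If the indices involve only one vertex $i$, the entry is a cumulant of $Y_{ii}$, whose law does not depend on $s$.
- If they involve exactly two vertices, only one summand contributes, and the derivative is $O(n^{-m})$.
- If they involve three or more vertices, the entry is zero.

Hence $d^{m/2}\|\kappa_m'(s)\|=O(d^{m/2}n^{1-m})=O(d/n)$, uniformly over good $u$. We conclude that
$$
g(\mathcal L_n)\approx\Sigma(u)+\frac\gamma n\operatorname{diag}\Big(\sum_{j\ne i}\eta'_{ij}\Big).
$$

**Step 3: replacing the degree noise.** Given $u$, these diagonal sums are independent. Let $v_i$ be their variances. Rio's theorem [15] states that a sum of independent centered variables $\eta_j$, with total variance $v>0$, can be coupled with a standard normal $\xi$ so that
$$
\mathbb E\Big(\sum_j\eta_j-\sqrt v\,\xi\Big)^2\le\frac Cv\sum_j\mathbb E\eta_j^4 .
$$
For $|\eta_j|\le1$, the right side is at most $C$.

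Given $u_i$, the variable $v_i$ is a sum of $n-1$ i.i.d. terms in $[0,1]$ with mean $\sigma(u_i)^2$. Therefore
$$
\mathbb E\big[(\sqrt{v_i}-\sqrt n\,\sigma(u_i))^2\mid u_i\big]\le\frac{\mathbb E[(v_i-n\sigma(u_i)^2)^2\mid u_i]}{n\sigma(u_i)^2}\le1.
$$
If $\sigma(u_i)=0$, the left side vanishes. Up to a negligible matrix, the diagonal noise is thus $\gamma\operatorname{diag}(\sigma(u_i)\xi_i)/\sqrt n$, with i.i.d. standard normal $\xi_i$ independent of $u$.

Fix a good $u$ and replace the $\xi_i$ by copies $\xi_i^*$ of $\xi^*$ one at a time, as in Lindeberg's method. At each replacement, expand in the variable being replaced, around zero and through order $2k+3$. The polynomial terms have equal expectations. When all the variables are at most $\log n$ in absolute value, the expansion stays in $\Omega$, and Lemma 5.1 bounds the expected remainder by $C(d/n)^{k+2}$. On the complementary event the remainder is bounded by a polynomial in that variable, so its contribution is smaller than any power of $n$. The total error is $O(n(d/n)^{k+2})+o(1)\to0$.

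Write $Y_z(u)$ for $Y_n(\mathcal M_z^*)$ evaluated at the points $(u_i,\xi_i^*)$. We have shown that $g(\mathcal L_n)\approx Y_{Z_n}(u)$. Moreover, w.h.p. $Y_{Z_n}(u)\succeq(c_0/4)I$.

**Step 4: making the process independent of the sample.** Let $\beta_n$ be the empirical process of the $u_i$. By [16], it can be coupled with a Brownian bridge so that $\|\beta_n-\beta\|_\infty=O_{\mathbb P}(n^{-1/2}\log n)$. Since $\beta_n$ depends only on the order statistics, we may take $\beta$ and the order statistics jointly independent of the ranks and of the $\xi_i^*$.

Integration by parts gives $Z_n(x)=-\int\beta_n(y)\,U(x,dy)$. The total variation of $U(x,\cdot)$ is bounded uniformly in $x$. So $\|Z_n-Z\|_\infty=O_{\mathbb P}(n^{-1/2}\log n)$, and $Y_{Z_n}(u)\approx Y_Z(u)$.

*Case 1: $W$ is Lipschitz.* Draw a fresh uniform sample and arrange it as $x_1,\dots,x_n$ with the same ranks as $u$. Then $x$ is an i.i.d. uniform sample independent of $Z$ and the $\xi_i^*$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. $\max_i|x_i-u_i|\le n^{-1/2}\log n$.

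The kernel $B$ is Lipschitz. The function $\sigma^2$ is Lipschitz, and it is positive because $W(x,\cdot)$ is continuous with mean $p\in(0,1)$. So $\sigma$ is Lipschitz too. The function $Z_n$ is $O(\sqrt n)$-Lipschitz, and Hoeffding's inequality on a grid of mesh $1/n$ gives, w.h.p.,
$$
|Z_n(y)-Z_n(y')|\le C\log n\,\big(|y-y'|+n^{-1/2}\big)\quad\text{for all }y,y'.
$$
Thus $Y_{Z_n}(u)-Y_Z(x)$ w.h.p. has diagonal entries $O(n^{-1}\log^2n)$ and other entries $O(n^{-3/2}\log n)$. It is negligible, which proves the lemma in this case.

*Case 2: $W$ has $r$ blocks.* The matrix $Y_Z(u)$ depends on $u$ only through the block labels. Given $Z=z$ and the vector $\mathbf n$ of block counts, the labels are uniformly arranged. Their density with respect to i.i.d. labels is $\psi_{\mathbf n}=\mathbf 1\{\text{counts}=\mathbf n\}/\mathbb P(\mathbf n)$. We compare $\mathbb E[\psi_{\mathbf n}F_0(Y_z)]$ with $\mathbb E[F_0(Y_z)]$ by Lemma 5.2(i), noting that $K_0(\psi_{\mathbf n})=1$.

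Let $\Pi_m$ be the orthogonal projection onto the span of functions of at most $2m$ labels. The tensor $K_m(\psi)$ depends on $\psi$ only through $\mathbb E[\psi Y_z^{\otimes j}]$ for $j\le m$. Hence $K_m(\psi_{\mathbf n})=K_m(\Pi_m\psi_{\mathbf n})$.

The functions $\sqrt{\mathbb P(\mathbf n)}\,\psi_{\mathbf n}$ form an orthonormal basis of the symmetric functions of the labels. The projection $\Pi_m$ preserves this space. Its range there consists of symmetrizations of functions of $2m$ labels, so it has dimension at most $r^{2m}$. Taking traces gives
$$
\sum_{\mathbf n}\mathbb P(\mathbf n)\|\Pi_m\psi_{\mathbf n}\|_2^2\le r^{2m},\qquad\sum_{\mathbf n}\mathbb P(\mathbf n)\|\psi_{\mathbf n}\|_2^2\le(n+1)^r.
$$

For fixed $b$, the bounds of Lemmas 5.1–5.3 are uniform over $\|z\|_\infty\le b$. The $L^1$ distance, averaged over $(Z,\mathbf n)$, is therefore at most
$$
C\sqrt{d/n}+Cn^{(r+1)/2}\big((d/n)^{M/2}+e^{-cn}\big)+2\,\mathbb P(\|Z\|_\infty>b).
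$$
Choose $M$ large, let $n\to\infty$, and then let $b\to\infty$. ∎

### 5.3 Proof of Lemma 3.2

We join the two marked kernels by a path that preserves positivity and all looped tree densities of order at most $k$.

**Step 1: a common subspace.** Let $\tau$ be a rooted looped tree. Its *branches* are the rooted looped trees hanging from the children of the root. Let $\varphi_\tau$ be its density conditional on the point at the root. If the root has $\ell$ loops, then
$$
\varphi_\tau=a^\ell\prod_{\text{branches }\tau'}B\varphi_{\tau'}.\tag{5}
$$
Call $\tau$ *small* if $2|\tau|+1\le k$. For $j=0,1$, let $V_j\subset L^2(\nu_j)$ be the finite-dimensional span of the functions $\varphi^j_\tau$ with $\tau$ small.

For small $\tau,\tau'$, both $\langle\varphi^j_\tau,\varphi^j_{\tau'}\rangle$ and $\langle\varphi^j_\tau,B_j\varphi^j_{\tau'}\rangle$ are densities of looped trees of order at most $k$. So they do not depend on $j$. The map $\varphi^0_\tau\mapsto\varphi^1_\tau$ therefore identifies $V_0$ and $V_1$ isometrically with one space $V$. On it, $B_0$ and $B_1$ have the same compression $B_V$.

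**Step 2: the path.** Put $\alpha=1-c_0/2$, so that $B_j+\alpha I\succeq(c_0/2)I$. On $V\oplus V_j^\perp$, write
$$
B_j=\begin{pmatrix}B_V&R_j\\R_j^*&T_j\end{pmatrix}.
$$
On $V\oplus V_0^\perp\oplus V_1^\perp$, take the standard positive completion (cf. [17])
$$
\hat B=\begin{pmatrix}B_V&R_0&R_1\\R_0^*&T_0&\Gamma\\R_1^*&\Gamma^*&T_1\end{pmatrix},\qquad\Gamma=R_0^*(B_V+\alpha I)^{-1}R_1.
$$
The Schur complement of $B_V+\alpha I$ in $\hat B+\alpha I$ is block diagonal. Its blocks are the corresponding Schur complements in $B_j+\alpha I$. Hence $\hat B\succeq-\alpha I$.

Let $J_j$ be the natural isometric embedding of $L^2(\nu_j)$ into this space, so that $J_j^*\hat BJ_j=B_j$. The operator $J_0^*\hat BJ_1$ has range in $V_0+B_0V_0$, and its adjoint has range in $V_1+B_1V_1$. These are finite-dimensional spaces of bounded functions, so the operator has a bounded kernel.

Define $\mathcal M_s$ on the disjoint union $\mathcal X_0\sqcup\mathcal X_1$, with measure $(1-s)\nu_0+s\nu_1$. Use $a_j$ and $B_j$ within $\mathcal X_j$. Between the two parts, use the kernel just constructed, extended symmetrically. Only the measure depends on $s$. For $0<s<1$, the integral operator of $\mathcal M_s$ acts on $v=(v_0,v_1)$ by
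$$
(B^{(s)}v)_j=J_j^*\hat B\bar v,\qquad\bar v=(1-s)J_0v_0+sJ_1v_1.\tag{6}
$$
By convexity, $\langle v,B^{(s)}v\rangle=\langle\bar v,\hat B\bar v\rangle\ge-\alpha\|v\|_2^2$. Lemma 5.3, with $\eta=c_0/8$, shows that $Y_n(\mathcal M_s)$ is $O(n^{-1/2})$-stable and lies in $\Omega$ with probability at least $1-e^{-cn}$, uniformly in $s$.

**Claim.** *For every looped tree $H$ of order at most $k$, the density $t(H,\mathcal M_s)$ is constant in $s$.*

*Proof.* For small $\tau$ we have $J_0\varphi_\tau^0=J_1\varphi_\tau^1$. By (6), $B^{(s)}$ maps $(\varphi_\tau^0,\varphi_\tau^1)$ to $(B_0\varphi_\tau^0,B_1\varphi_\tau^1)$. Branches of small trees are small. Induction using (5) therefore gives $\varphi^s_\tau=(\varphi_\tau^0,\varphi_\tau^1)$ whenever all branches of $\tau$ are small.

Deleting a non-loop edge splits $H$ into two parts. Orient that edge toward the part of larger order, breaking ties arbitrarily. The oriented tree has a sink, which we take as the root. Every branch $\tau$ then satisfies $2|\tau|+1\le|H|\le k$. Hence $t(H,\mathcal M_s)=(1-s)\,t(H,\mathcal M_0)+s\,t(H,\mathcal M_1)$, which is constant by hypothesis. ∎

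**Step 3: the cumulants.** A list of $m$ entries of $Y_n(\mathcal M_s)-I$ defines a multigraph $H$ with $v$ vertices, $e$ non-loop edges and $\ell=m-e$ loops. If $H$ is disconnected, the joint cumulant of these entries is zero by independence. Otherwise, the moment–cumulant formula expresses it as $n^{-e-\ell/2}c_H(s)$, where $c_H$ is a polynomial in the densities of connected sub-multigraphs of $H$. In particular, $c_H$ is a polynomial in $s$ that does not depend on $n$.

Each shape $H$ arises from $O(n^v)$ lists, so
$$
d^m\|\kappa_m'(s)\|^2\le C\Big(\frac dn\Big)^m\sum_{H\text{ connected}}n^{v-e}\,c_H'(s)^2 .
$$
Here $v-e=1$ for looped trees, and $v-e\le0$ otherwise. Connected subgraphs of a looped tree are looped trees, so the Claim gives $c_H'=0$ for looped trees with $m\le k$. Lemma 5.2(ii) now bounds the desired distance by
$$
C\sqrt{d/n}+C\sqrt{n\,(d/n)^{k+1}}+o(1).
$$
This tends to zero when $d=o(n^{k/(k+1)})$. ∎

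### 5.4 Proof of Lemma 3.3

The statement about the mass follows from Lemma 5.3. Split the columns into $k$ groups of size $\lfloor d/k\rfloor$, with uncentered sample covariances $S^1,\dots,S^k$. List the edges of $H$ as $x_1y_1,\dots,x_my_m$. Suppose that $\ell$ of them are loops and $e$ are not, so that $H$ has $v=e+1$ vertices. Define
$$
\hat t(H)=n^{\ell/2-1}\sum_{\iota}\prod_{j=1}^m(S^j-I)_{\iota(x_j)\iota(y_j)},
$$
where $\iota$ ranges over injections of the vertices of $H$ into $\{1,\dots,n\}$.

Condition on the points $w_i$, with $Y=Y_n(\mathcal M)\in\Omega$, and write $S^j-I=(Y-I)+N^j$. The term of $\hat t(H)$ containing no $N^j$ is $1+o(1)$ times a bounded U-statistic with mean $t(H,\mathcal M)$. It converges to that density in probability.

The $N^j$ are conditionally independent and centered. Since $\|Y\|_{\rm op}=O(1)$, they satisfy $\mathbb E\langle\Theta,N^j\rangle^2\le C\|\Theta\|^2/d$ for every matrix $\Theta$. For a nonempty set $J$ of edges, the covariance operator of $\bigotimes_{j\in J}N^j$ therefore has norm at most $(C/d)^{|J|}$.

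Suppose that $J$ has $\ell_J$ loops and $e_J$ other edges, and touches $v_J$ vertices. Since $H$ is a looped tree, $v_J\ge e_J+1$. The coefficient tensor of $\bigotimes_{j\in J}N^j$ in $\hat t(H)$ has at most $n^{v_J}$ nonzero entries. Each has absolute value at most
$$
Cn^{\ell/2-1}\,n^{v-v_J}\,n^{-(e-e_J)-(\ell-\ell_J)/2}=Cn^{e_J-v_J+\ell_J/2}.
$$
Its squared norm is thus $O(n^{|J|+e_J-v_J})=O(n^{|J|-1})$. The corresponding term has mean square $O(n^{|J|-1}/d^{|J|})$. This tends to zero, because $|J|\le k$ and $d\gg n^{1-1/k}$. ∎

### 5.5 Proof of Proposition 3.1

In this subsection only, put $g=f^2$, and let $X$ be as in Definition 1. Set $\bar g=\int g(\delta)$ and $\phi=g(\delta)-\bar g$. The function $\phi$ is Lipschitz and centered. It is nonzero because $g$ is a nonconstant polynomial and the range of $\delta$ is a nondegenerate interval.

For small $\theta$, the kernel $W_\theta=W+\theta\,\phi\otimes\phi$ is a Lipschitz graphon with degree function $\delta$. The function
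$$
\Phi(\theta)=\langle\phi,\,g(\mathcal L_W-\theta\,\phi\otimes\phi)\,\phi\rangle
$$
is a polynomial of the same degree as $g$. So there is a small $\theta_1$ with $\Phi(\theta_1)\ne\Phi(0)$. Take $W'=W_{\theta_1}$. It suffices to find a statistic that converges to $\Phi(\theta)$ under each $W_\theta$.

Let $S^1,S^2$ be the sample covariances of two halves of the columns of $\sqrt d\,X$, and put $v_i=S^1_{ii}-\bar g$. Since $\|\mathbf A_n/n\|\le1$, we have $\|g(\mathcal L_n)-g(\mathbf D_n/n)\|=O(1)$. Also $\max_i|(\mathbf D_n)_{ii}/n-\delta(u_i)|\to0$ in probability, and each $S^1_{ii}$ has conditional variance $O(1/d)$. Hence $n^{-1}\|v-\phi(u)\|^2\to0$ in probability, where $\phi(u)=(\phi(u_i))_i$.

Given the graph and $v$, the variable $v^\top S^2v$ equals $v^\top g(\mathcal L_n)v$ times a normalized chi-square variable that tends to one. Finally, for every bounded function $\chi$,
$$
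(\mathcal L_n\chi(u))_i=\frac1n\sum_{j\ne i}(\mathbf A_n)_{ij}\big(\chi(u_i)-\chi(u_j)\big).
$$
The summands are i.i.d. given $u_i$, so
$$
n^{-1}\,\mathbb E\big\|\mathcal L_n\chi(u)-(\mathcal L_{W_\theta}\chi)(u)\big\|^2=O(1/n).
$$
Iterating this estimate, with $\|\mathcal L_n\|_{\rm op}\le1$, and applying the law of large numbers gives $n^{-1}v^\top S^2v\to\Phi(\theta)$ in probability. ∎
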